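# Simultaneous Source Location: Undirected Hardness by a Change of Variables

Claude

*Autonomous unpublished manuscript*

Andreev, Garrod, Golovin, Maggs and Meyerson proved that Simultaneous Source Location has approximation threshold $\Theta(\log D)$ on general graphs, where $D$ is the total demand, assuming integer data and $\mathbf{P}\neq\mathbf{NP}$. The difficult part of their result is that $\Omega(\log D)$ and $\Omega(\log n)$ hardness holds on undirected $n$-vertex graphs with unit vertex costs. We give a short proof. The substitution $y=2x-\mathrm{cap}$, familiar from maximum flow, turns any directed instance into an undirected one with the same feasible source sets, apart from one extra source. Undirected hardness then follows from the obvious directed encoding of Set Cover. We also include the directed lower bound and the greedy upper bound, so that the only substantial result we cite is the hardness of Set Cover.

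Categories and Subject Descriptors: F.2.2 [**Nonnumerical Algorithms and Problems**]; G.2.2 [**Graph Theory**]: Network problems

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Hardness of Approximation, Network Flow, Set Cover

## 1. INTRODUCTION

Consider a network whose links have limited bandwidth and whose nodes all draw service at the same time. How few servers are enough, and where should they go? This is the *Simultaneous Source Location* problem (SSL) of Andreev et al. [Andreev et al. 2009]. With the flows reversed, it models the choice of shelters for an evacuation [Heßler and Hamacher 2016].

In the older *Source Location* problem [Tamura et al. 1992], the demands are served one at a time. Its undirected version is solvable in polynomial time when vertex costs are uniform [Arata et al. 2002], and is logarithmically hard to approximate when they are arbitrary [Sakashita et al. 2008]. Andreev et al. showed that simultaneous demands make the undirected problem logarithmically hard even with uniform costs. This matches the guarantee of the greedy algorithm, which they derived from Wolsey's theorem on submodular cover [Wolsey 1982].

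Their undirected hardness proof, the only one we know of, has two stages. The first, which they credit to Swamy and Pál, reduces Set Cover to a variant of SSL in which only designated vertices may be sources. It uses a separate vertex for each incidence between an element and a set. The second stage removes the restriction on sources. It takes $n^{w+3}$ copies of a graph with capacities at most $n^w$ and ties them together with edges of infinite capacity. Integrality of flows and a counting argument then show that some copy gets no help from forbidden sources.

### 1.1 Our Contributions

We replace both stages by one identity, which shows that *directed SSL is undirected SSL with one extra source* (Lemma 3.4). The identity holds for every source set, so no vertex has to be forbidden. We need no incidence vertices, copies, infinite capacities or integral flows. The hard instance is the incidence graph of the set system together with one more vertex.

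The substitution behind the identity is not ours. It is the known reduction from directed to undirected maximum flow [Lin 2009; Mądry 2011, Theorem 3.6.1]; see [Liu and Sidford 2020, Appendix B.4] for a brief account. To our recollection, a version for cuts goes back to [Picard and Ratliff 1975], and a device of the same kind underlies the hardness of undirected capacitated network design in [Chakrabarty et al. 2013]. Our observation is that in SSL the sink of this reduction can be absorbed into the demands, while its source costs just one additional location.

Two earlier gadgets resemble the resulting graph. That of Swamy and Pál already has an auxiliary vertex that feeds each element according to its frequency. Chandrasekaran et al. [Chandrasekaran et al. 2025] use a loaded incidence graph for a density deletion problem, with infinite costs on the element vertices.

Theorems 3.1–3.3 below are the three results of Andreev et al. on general graphs, under the same numbers. The simplification is in Theorem 3.3. The arguments for the other two are standard and are written out for completeness. We do not revisit their results on trees, bounded treewidth or Räcke's decomposition.

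## 2. PROBLEM STATEMENT

An instance is a graph $G=(V,E)$ on $n$ vertices, with nonnegative integer capacities $\mathrm{cap}(e)$ and demands $d(v)$. Let $D=\sum_v d(v)\geq 1$. A set $S\subseteq V$ is *feasible* if a single-commodity flow out of $S$ can meet all demands at once within the capacities. We seek a feasible set of minimum cost, where the vertex costs $c(v)$ are nonnegative. In the lower bounds all costs are 1, and $\mathsf{OPT}$ is the minimum size of a feasible set.

It is convenient to write feasibility as a system of inequalities. Give each undirected edge a reference direction. A *flow* is a vector $x\in\mathbb{R}^E$ with

$$0\le x(e)\le \mathrm{cap}(e)\ \text{ if $G$ is directed},\qquad |x(e)|\le \mathrm{cap}(e)\ \text{ if $G$ is undirected}.$$

Let $\mathrm{net}_x(v)$ be the sum of $x$ over the edges entering $v$ minus its sum over the edges leaving $v$. Then $S$ is feasible if and only if some flow $x$ satisfies

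$$\mathrm{net}_x(v)\ge d(v)\qquad\text{for all } v\notin S. \tag{1}$$

Indeed, a source serves its own demand. Any surplus at a vertex outside $S$ can be removed by decomposing $x$ into paths and cycles and reducing the flow on the paths that end there. All the paths start in $S$, since no other vertex has negative net inflow. Note that supersets of feasible sets are feasible.

A Set Cover instance is a family $\mathcal F$ of subsets of a nonempty set $U$, with union $U$. Write $N=|U|+|\mathcal F|$, and let $\tau\ge1$ be the least number of members of $\mathcal F$ that cover $U$. We rely on the same hardness result as Andreev et al.

THEOREM 2.1 ([Raz and Safra 1997]; see also [Dinur and Steurer 2014, Corollary 1.5]). *There is a constant $\gamma>0$ such that it is* **NP***-hard to find a cover of size at most $\gamma\tau\ln N$.*

Approximation ratios below 1 are read as 1. This does not affect the reductions, since we may assume that $N$ exceeds any fixed constant.

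## 3. SIMULTANEOUS SOURCE LOCATION ON GENERAL GRAPHS

### 3.1 An $O(\log D)$ Approximation

Add a vertex $s$ with an uncapacitated arc to each vertex of $S$, and a vertex $t$ with an arc of capacity $d(v)$ from each $v\in V$. Let $f(S)$ be the maximum value of an $s$–$t$ flow in this network. It is an integer, and it equals $D$ exactly when $S$ is feasible.

The greedy algorithm starts from $S=\emptyset$. While $f(S)<D$, it computes the gains $\Delta(v)=f(S\cup\{v\})-f(S)$ and adds to $S$ a vertex of positive gain that minimizes $c(v)/\Delta(v)$. It makes $O(n^2)$ maximum flow computations.

THEOREM 3.1. *On directed or undirected instances with integer capacities and demands and nonnegative vertex costs, the greedy algorithm returns a feasible set of cost at most $1+\ln D$ times the optimum.*

PROOF. We follow the usual analysis [Wolsey 1982], with augmenting paths in place of submodularity. Let $O$ be an optimal set, let $S$ be the current set, and let $R=D-f(S)>0$. Take maximum flows $g$ for $S$ and $h$ for $O$, and regard both as flows in the network for $S\cup O$.

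In the residual network of $g$, the difference $h-g$ decomposes into cycles and simple $s$–$t$ paths of total value $R$. Each path begins with an arc $(s,v)$ with $v\in O$, and does not return to $s$. Adding to $g$ just the paths that begin with $(s,v)$ gives a flow for $S\cup\{v\}$. Hence $\sum_{v\in O}\Delta(v)\ge R$, and some $v\in O$ of positive gain has $c(v)/\Delta(v)\le c(O)/R$.

A step that lowers the unmet demand from $R$ to $R'$ therefore costs at most

$$c(O)\,\frac{R-R'}{R}\ \le\ c(O)\sum_{j=R'+1}^{R}\frac1j .$$

The total cost is at most $c(O)\sum_{j=1}^D 1/j\le(1+\ln D)\,c(O)$. □

### 3.2 Inapproximability Results

We begin with the directed case, using the construction of Andreev et al.

THEOREM 3.2. *Directed SSL with unit costs is* **NP***-hard to approximate within $\gamma\ln D$, and within $\gamma\ln n$. This remains so if the algorithm may exceed the capacities by arbitrary factors, while $\mathsf{OPT}$ must respect them.*

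PROOF. Given $(U,\mathcal F)$, let $G$ have a vertex of demand 1 for each $u\in U$, a vertex of demand 0 for each $A\in\mathcal F$, and an arc $(A,u)$ of capacity 1 whenever $u\in A$. Two facts hold.

(i) *Every cover is feasible.* Send one unit to each element from a member of the cover that contains it.

(ii) *A feasible set $S$ yields a cover of size at most $|S|$, whatever the capacities.* An element $u\notin S$ receives positive flow from some $A\ni u$. No arc enters $A$, so its net inflow is negative, and (1) forces $A\in S$. Replacing each element in $S$ by a set that contains it therefore gives a cover.

Thus $\mathsf{OPT}=\tau$. Since $D\le n=N$, an algorithm with either ratio finds a cover of size at most $\gamma\tau\ln N$, and Theorem 2.1 applies. □

THEOREM 3.3. *Undirected SSL with unit costs is* **NP***-hard to approximate within $\frac{\gamma}{4}\ln D$, and within $\frac{\gamma}{4}\ln n$. This holds even on simple graphs with integer capacities and with $D$ polynomially bounded in $n$.*

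The proof rests on a transformation that applies to any directed instance $G$. Let $\mathrm{in}(v)$ and $\mathrm{out}(v)$ be the total capacities of the arcs entering and leaving $v$. Form an undirected instance $G'$ as follows.

1. Forget the directions of the arcs and keep their capacities.
2. Add a vertex $r$ of demand 0, joined to each $v\in V$ by an edge of capacity $\mathrm{in}(v)$. Omit this edge if $\mathrm{in}(v)=0$.
3. Give each $v\in V$ the demand $d'(v)=2d(v)+\mathrm{out}(v)$.

LEMMA 3.4. *A set $S\subseteq V$ is feasible in $G$ if and only if $S\cup\{r\}$ is feasible in $G'$.*

PROOF. When $r$ is a source, sending more flow out of $r$ cannot violate (1). So in $G'$ it suffices to consider flows $y$ that send the full amount $\mathrm{in}(v)$ from $r$ to each $v$. On the other edges, use the arc directions of $G$ as reference directions and put

$$y(e)=2x(e)-\mathrm{cap}(e).$$

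This maps $[0,\mathrm{cap}(e)]$ onto $[-\mathrm{cap}(e),\mathrm{cap}(e)]$, so it is a bijection between the flows $x$ in $G$ and these flows $y$ in $G'$. At each $v\in V$,

$$\mathrm{net}_y(v)=\mathrm{in}(v)+\bigl(2\,\mathrm{net}_x(v)-\mathrm{in}(v)+\mathrm{out}(v)\bigr)=2\,\mathrm{net}_x(v)+\mathrm{out}(v).$$

Hence $\mathrm{net}_y(v)\ge d'(v)$ exactly when $\mathrm{net}_x(v)\ge d(v)$. □

PROOF OF THEOREM 3.3. Apply the transformation to the graph $G$ in the proof of Theorem 3.2. The simple graph $G'$ has $n=N+1\le N^2$ vertices, and its total demand is

$$D=2|U|+\sum_{A\in\mathcal F}|A|\ \le\ |U|\,(2+|\mathcal F|)\ \le\ N^2 .$$

By (i) and the lemma, $\mathsf{OPT}(G')\le\tau+1\le2\tau$. If $W$ is feasible in $G'$, then so is $W\cup\{r\}$. By the lemma $W\setminus\{r\}$ is feasible in $G$, and by (ii) it yields a cover of size at most $|W|$. An algorithm with either of the stated ratios thus finds a cover of size at most

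$$\tfrac{\gamma}{4}\ln(N^2)\cdot2\tau=\gamma\tau\ln N,$$

and Theorem 2.1 applies. □

The hard instance is easy to picture. A set $A$ has $|A|$ unit edges and demand $|A|$, so unless it is a source it draws one unit from each of its elements. An element that lies in $k$ sets can get only $k$ units from $r$. If none of those sets is a source, they take all $k$ units and leave nothing for the element's own demand.

## 4. CONCLUSIONS

The logarithmic hardness of undirected SSL with unit costs is the directed hardness written in different variables. Lemma 3.4 is not specific to Set Cover. With unit costs it gives $\mathsf{OPT}(G)\le\mathsf{OPT}(G')\le\mathsf{OPT}(G)+1$ for every directed instance. With general costs the two optima are equal if we set $c(r)=0$.

The correspondence depends on exact capacities: a value $y(e)<-\mathrm{cap}(e)$ would correspond to a negative flow on an arc. For this reason the tolerance to capacity violation in Theorem 3.2 does not pass to undirected graphs. Our argument does not address the question of Andreev et al. whether, on undirected graphs, $\mathsf{OPT}$ sufficient sources can be found in polynomial time when capacities may be exceeded by a constant factor.
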